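# Recursive Differencing: Sharp Limits on Bias Reduction When the Sample Is Reused

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Root-$N$ inference on an average of an estimated conditional expectation requires a bias of order $o(N^{-1/2})$. Shen and Klein [10, 11] reduce the bias by applying a regular kernel, meaning a symmetric density, in $k$ stages. With $d$ continuous regressors and window $h=N^{-r}$, $r<1/(4d)$, Theorem 1 of [10] bounds the bias of a density-weighted approximation to their estimator by $O(h^{2k})+o(N^{-1/2})$. This bound is $o(N^{-1/2})$ only if $k>d$. It leaves open how small the bias of the estimator itself can be, and how many stages are needed.

We study these questions at interior points, for fixed $k$. The kernel is smooth and rapidly decreasing, the density and regression function have $2k$ derivatives, and the windows lie polynomially between $N^{-1/d}$ and 1. For every unimodal kernel and every $k\ge2$, the worst-case bias has exact order

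$$h^{2k}+\frac{h^2}{Nh^d}.$$

The second term arises because the stages share observations. No fixed number of further stages lowers its order.

We then give each stage its own window and prove lower bounds that hold for all such windows. For $d\ge3$ and each $0<\beta<1$, we find the exact number of stages needed for a bias of $o(N^{-\beta})$. At $\beta=1/2$, as $d$ grows, this number is asymptotic to:

1. $d/2$, with a common window and a unimodal kernel;
2. $(\log 2)\,d/2$, with the best windows, if each observation is left out of its own fitted value;
3. $(\sqrt e-1)\,d/2$, with the best windows, if it is left in;
4. $d/4$, with a regular kernel that vanishes near the origin, and no regular kernel does better.

Results 2 and 3 hold for kernels with a monotone Fourier transform, such as the normal and the logistic. They show that leaving one out can raise the number of stages required.

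The recursion is Tukey's twicing [12], iterated, and is also known as $L_2$ boosting [2, 5]. For $d=1$, Park, Lee and Ha [9] bound its conditional bias by $O_p(h^{2k}+\sqrt{h\log N/N})$. Newey and Robins [8] identify the biases caused by sample reuse and remove them by cross-fitting. McGrath and Mukherjee [7] give matching upper and lower bounds on these biases for a bilinear functional estimated with two wavelet projections. We treat any fixed number of composed smoothers with estimated denominators, and remove the reuse term without splitting the sample. Shrinking windows in successive corrections go back to Cressman [3]. Kernels that vanish at the origin have been used to handle correlated errors [4].

Section 2 describes the estimator, Section 3 states the results, and Section 4 tabulates the stage counts. Section 5 concludes, and the Appendix gives the proofs.

## 2 The Estimator

Let $M(x)=E(Y|X=x)$, and let $K_j$ be a kernel with window $h_j$. Starting from $\hat M_0=0$, set

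$$\hat M_j(x)=\frac{\sum_i\{Y_i-[\hat M_{j-1}(X_i)-\hat M_{j-1}(x)]\}K_j(x-X_i)}{\sum_iK_j(x-X_i)},\qquad j=1,\dots,k.$$

If the denominator is zero, no update is made. In the *leave-in* version the sums run over all observations. In the *leave-one-out* version they omit $i$ when $x=X_i$. With a common window this is the recursion of [10], apart from trimming.

The following intuition guides the results. Stage $a$ leaves an error that depends on the locations of the observations and varies on the scale $h_a$. Later stages average this error with weights built from the same observations. The resulting covariance has order $h_1^2\cdots h_a^2/(Nh_a^d)$.

In the leave-in version the error is a smooth function, so a later stage with a smaller window reduces the covariance by a factor $(h_j/h_a)^2$. In the leave-one-out version the error jumps at each observation, and this reduction is lost.

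## 3 Large Sample Results

### 3.1 Definitions and Notation

**D1) Kernels.** Let $K(v)=\prod_{l=1}^d\phi(v_l)$ and $K_j(v)=h_j^{-d}K(v/h_j)$. We call $\phi$:

- *unimodal* if it is nonincreasing on $[0,\infty)$;
- *Fourier-monotone* if its characteristic function is nonincreasing on $[0,\infty)$;
- *hollow* if it is supported in $\{c\le|v|\le2c\}$ for some $c>0$.

**D2) Bias.** Let $B_N(x)=E\hat M_k(x)-M(x)$.

**D3) Targets.** Fix an open ball $\mathcal X\subset\mathbb R^d$. A *target* is a finite signed measure $\mu$ with compact support in $\mathcal X$ such that $\int e^{\omega x_1}\mu(dx)\neq0$ for some real $\omega$.

Point masses and probability weights are targets. So is $-\partial_1w_0(x)\,dx$ for a smooth density $w_0$ compactly supported in $\mathcal X$. In that case $\int M\,d\mu$ is the average marginal effect $\int w_0\,\partial_1M$.

**D4) Bias Orders.** Let $P_a=h_1^2\cdots h_a^2$, with $P_0=1$. For $1\le a<k$, let $H_a=\max(h_a,\min_{j>a}h_j)$ and

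$$\tau_a=\begin{cases}\dfrac{P_a}{Nh_a^d}\displaystyle\prod_{j>a}\min\Big(1,\frac{h_j^2}{h_a^2}\Big)&\text{(leave-in)},\\[3mm]\dfrac{P_a}{NH_a^d}&\text{(leave-one-out)}.\end{cases}$$

### 3.2 Assumptions

**A1)** The $(Y_i,X_i)$ are i.i.d., $EY^2<\infty$, $M$ is bounded, and $X$ has density $g$. On $\mathcal X$, $g$ is positive and both $g$ and $M$ are $2k$ times continuously differentiable.

**A2)** The function $\phi$ is a symmetric density with unit variance. It is a Schwartz function: it is smooth, and all its derivatives decay faster than any power.

**A3)** The number of stages $k$ is fixed. The windows are nonrandom, and for some $\delta>0$ they satisfy $h_j\le N^{-\delta}$ and $Nh_j^d\ge N^\delta$ for all $j$ and large $N$.

### 3.3 Main Theorems

A statement applies to both versions of the estimator unless one is named.

**Theorem 1. Upper Bounds.** Assume A1)–A3). Uniformly on compact subsets of $\mathcal X$:

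a) With a common window $h$, $B_N=O\big(h^{2k}+h^2/(Nh^d)\big)$.

b) In the leave-one-out version, with any windows, $B_N=O\big(P_k+\sum_{a<k}\tau_a\big)$.

c) In the leave-in version, with $h_1\ge\dots\ge h_k$, $B_N=O\big(P_k\prod_{a<k}(1+\tau_a/P_k)\big)$.

d) If $\phi$ is hollow and $h_j\ge5h_{j+1}$ for all $j<k$, then $B_N=O(P_k)$.

**Theorem 2. Lower Bounds.** Assume A2)–A3) and fix a target $\mu$. There are $c>0$ and finitely many models satisfying A1), with infinitely differentiable $g$ and $M$ not depending on $N$, that have the following property. For all large $N$, the maximum of $|\int B_N\,d\mu|$ over these models is at least:

a) $cP_k$, for any windows;

b) $c\big(h^{2k}+h^2/(Nh^d)\big)$, for a common window, if $\phi$ is unimodal and $k\ge2$;

c) $c\big(P_k+\sum_{a<k}\tau_a\big)$, for any windows, if $\phi$ is Fourier-monotone.

For Fourier-monotone kernels, these theorems give the exact leave-one-out order for all windows. For the leave-in version with nonincreasing windows, they show that the nominal order $P_k$ holds in every model if and only if $Nh_a^{d+2(k-a)}$ is bounded away from zero for each $a<k$.

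**Theorem 3. Number of Stages.** Assume A2). Fix a target $\mu$, and let $d\ge3$, $t=2/d$ and $0<\beta<1$. In each case below, there exist windows satisfying A3) for which $\int B_N\,d\mu=o(N^{-\beta})$ in every model satisfying A1) if and only if $\beta<\beta^*$.

1. Common window, $\phi$ unimodal:
$$\beta^*=\frac{kt}{1+(k-1)t}.$$
2. Any windows, leave-one-out, $\phi$ Fourier-monotone:
$$\beta^*=1-\min_{1\le m\le k}(1-t)^{m-1}\Big(\frac1{1+(k-m)t}-t\Big).$$
3. Any windows, leave-in, $\phi$ Fourier-monotone:
$$\beta^*=\frac2d+\frac2{d+2}+\dots+\frac2{d+2k-2}.$$
4. Any windows, $\phi$ hollow: $\beta^*=kt$.

Moreover, $\beta<kt$ is necessary for every $\phi$ satisfying A2).

The last theorem shows that these thresholds govern inference on averages.

**Theorem 4. Asymptotic Normality.** Assume A1)–A3). Let $w$ be continuous with compact support in $\mathcal X$. Put $\theta=\int wM$, $\hat\theta=\int w\hat M_k$, $\alpha=w/g$ and $\Sigma=E[\alpha(X)^2(Y-M(X))^2]$. Then

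$$\sqrt N\Big(\hat\theta-\theta-\int wB_N\Big)\xrightarrow{d}N(0,\Sigma).$$

Suppose also that $d\ge3$ and that $w\,dx$ is a target. In each case of Theorem 3, windows satisfying A3) and giving $\sqrt N(\hat\theta-\theta)\xrightarrow{d}N(0,\Sigma)$ in every model exist if and only if $\beta^*>1/2$.

## 4 Numerical Results

Table 1 evaluates the formulas of Theorem 3. It involves no simulation.

**Table 1. Fewest stages giving a bias of $o(N^{-1/2})$**

| $d$ | Bound in Theorem 1 of [10] | Common window | Best windows, leave-one-out | Best windows, leave-in | Hollow kernel |
|---|---|---|---|---|---|
| 3 | 4 | 1 | 1 | 1 | 1 |
| 6 | 7 | 3 | 2 | 2 | 2 |
| 10 | 11 | 5 | 4 | 3 | 3 |
| 20 | 21 | 10 | 7 | 7 | 6 |
| 50 | 51 | 25 | 17 | 16 | 13 |
| 100 | 101 | 50 | 35 | 33 | 26 |

If $d\to\infty$ and $2k/d\to z>0$, the four values of $\beta^*$ converge to

$$\frac z{1+z}\;<\;1-e^{-z}\;<\;\log(1+z)\;<\;z.$$

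The second limit uses $\min_{0\le s\le z}e^{s-z}/(1+s)=e^{-z}$. Setting each limit equal to $1/2$ gives the constants in the Introduction.

## 5 Conclusions

Sample reuse limits what recursive differencing can achieve. With a common window and a unimodal kernel, correctly centered root-$N$ inference requires exactly $\lfloor d/2\rfloor$ stages when $d\ge3$. For Fourier-monotone kernels, the leave-in version with separate windows is limited by a harmonic sum. A hollow kernel needs $\lfloor d/4\rfloor+1$ stages, the fewest possible under A2)–A3).

The lower bounds concern this recursion and are not minimax bounds over all estimators. They do not cover index parameters or a number of stages that grows with $N$.

## 6 Appendix

Let $\hat g_j(z)=N^{-1}\sum_iK_j(z-X_i)$. Let $S_jf(z)$ be the corresponding kernel average of the $f(X_i)$, taken as zero if $\hat g_j(z)=0$. Both follow the leave-in or leave-one-out convention. Put $L_j=I-S_j$ and $R_j=L_j\cdots L_1M$. Each $L_j$ has norm at most 2 on bounded functions, $B_N=-ER_k$, and

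$$R_j(z)=\frac1{N\hat g_j(z)}\sum_iK_j(z-X_i)[R_{j-1}(z)-R_{j-1}(X_i)].\tag{1}$$

A quantity is *negligible* if it is $O(N^{-Q})$ for every $Q$. Let $0\le\chi\le1$ be smooth, even, equal to one near zero and supported in the unit ball. The density proportional to $K(v)\chi(N^{-\delta/2}v)$ differs negligibly from $K$ in every Schwartz seminorm. By Lemma 1 we may use this *truncated kernel* throughout. Then each $K_j$ vanishes outside radius $N^{-\delta/2}$, and only points of $\mathcal X$ enter the calculations.

### 6.1 Proofs of Main Theorems

**Proof of Theorem 1.** Apply Lemma 1 with $Q>2k/d$, so that $N^{-Q}=o(P_k)$. It then suffices to bound each $N^{-\ell}I_{\mathcal P}$ in Lemma 2. Terms with $A=\emptyset$ are $O(P_k)$ by Lemma 3.

Lemma 4 gives b), and hence the leave-one-out case of a). In the leave-in case with a common window and $A\ne\emptyset$, the bound (5) is $O(h^2/(Nh^d))$. This completes a).

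For c), at most $k-a$ stages $j$ have $a(j)=a$. Hence (5) is at most

$$CP_k\prod_{a\in A}\big(Nh_a^{d+2(k-a)}\big)^{-1}=CP_k\prod_{a\in A}\frac{\tau_a}{P_k}.$$

Summing over $A$ gives the result.

For d), consider first coordinates on the support of the integrand in (4). The point $z_j$ and all points of later stages lie within $2c\sum_{i>j}h_i<ch_j/2$ of $x$. Each is therefore at distance less than $ch_j$ from $z_j$, where $K_j$ vanishes. Hence $I_{\mathcal P}=0$ unless $A=\emptyset$. ■

**Proof of Theorem 2.** Use the notation of Lemma 6. Choose a $2k\times2k$ product grid of values $(\omega,\gamma)$ on which $\Lambda$, $\int e_\omega\,d\mu$ and $\int e_{\omega-\gamma}\,d\mu$ are nonzero. Almost every grid qualifies, since $\omega\mapsto\int e_\omega\,d\mu$ is a nonzero analytic function.

For each grid point, choose a smooth density and a smooth bounded regression function that have the form of Lemma 6 on $\mathcal X$. Our models are the finitely many mixtures that Lemma 5 associates with these, for $Q>2k/d$, with standard normal errors. Let $\mathfrak B$ be the maximum of $|\int B_N\,d\mu|$ over them. The formula for $\Theta_0$ gives $\mathfrak B\ge cP_k$, which is a).

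The $a$-th summand of (8) is homogeneous of degree $2a$ in $(\omega,\gamma)$. The maximum modulus on the grid is a norm on polynomials of degree at most $2k-2$. Equivalence of norms therefore gives

$$\mathfrak B\ge c\Big\{P_k+\sum_{a<k}\tau_a(|U_a|+|V_a|)\Big\}-o\Big(P_k+\sum_{a<k}\tau_a\Big).\tag{2}$$

For b), we have $\tau_a\le\tau_1=h^2/(Nh^d)$. With $u$ the Fourier transform of $K$, in both versions

$$U_1-V_1=(2\pi)^{-d}\int(u')^2(1-u)^{k-2}\{k-2+(k-1)u\}\,d\zeta .$$

A symmetric unimodal density is a mixture of centered uniform densities, so its characteristic function is at least $-1/\pi$. Hence $u\ge-1/\pi>-1/2$, and the expression is positive for $k\ge3$. For $k=2$, integration by parts and Parseval's identity show that it equals $\frac12\int v_1^2K(v)(K*K)(v)\,dv>0$. Thus (2) gives b).

For c), we have $0\le u_j\le1$ and $\zeta_1u_j'\le0$ for all $j$. Choose $c_0>0$ such that $u(\zeta)\ge1/2$ for $|\zeta|\le2c_0$. Also, $1-u(\zeta)\ge c\min(1,|\zeta|^2)$.

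In the leave-in version, both terms in the integrand of $U_a$ are nonnegative. On $c_0\le h_a|\zeta|\le2c_0$,

$$Wu_a\ge c\prod_{j>a}\min(1,h_j^2/h_a^2).$$

Hence $U_a\ge c$.

In the leave-one-out version, both terms in the integrand of $V_a$ are nonpositive, and $-W\ge u_j^2$ for each $j>a$. Take the $j>a$ with the smallest window and integrate over $|\zeta|\le c_0/H_a$. This gives $-V_a\ge c$. In both versions, (2) gives c). ■

**Proof of Theorem 3.** Write $h_j^d=N^{-r_j}$, where $r_j\in(0,1)$ may depend on $N$. Define $e(r)$ by $\max(P_k,\tau_1,\dots,\tau_{k-1})=N^{-e(r)}$. This function is continuous on $[0,1]^k$.

In cases 1–3, suppose $e(r)\le\beta$ for all permitted $r$. Then one of the finitely many models of Theorem 2 has $|\int B_N\,d\mu|\ge cN^{-\beta}$ infinitely often. This is how we prove necessity. In proving sufficiency we may allow $r_j=1$, since we can afterwards multiply $r$ by a constant slightly below one.

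*Case 1.* For $k\ge2$, $e(r)=\min\{ktr,\,1-(1-t)r\}$, whose maximum is $\beta^*$. For $k=1$, $e(r)=tr$. Theorem 1 gives sufficiency.

*Case 2.* Let $y_a=1-\beta+t\sum_{j\le a}r_j$. Then $e(r)>\beta$ means that

$$y_k>1\qquad\text{and}\qquad\min\big(r_a,\max_{j>a}r_j\big)<y_a\quad(a<k).$$

Suppose this holds, and let $r_m$ be a largest coordinate. For $a<m$ we have $r_a<y_a$, so $y_a\le y_{a-1}/(1-t)$. Also $y_m\le y_{m-1}+t$, and $r_a<y_m$ for $a>m$. Hence

$$\big\{(1-\beta)(1-t)^{1-m}+t\big\}\{1+(k-m)t\}>1.\tag{3}$$

Inequality (3) holds for some $m$ exactly when $\beta<\beta^*$.

Conversely, suppose (3) holds. It still holds for a slightly larger $\beta'<1$. Define $y_a$ using $\beta'$, and set successively

$$r_a=\min\{1,y_{a-1}/(1-t)\}\ \ (a<m),\qquad r_m=1,\qquad r_a=\min(1,y_m)\ \ (a>m).$$

Then $\min(r_a,\max_{j>a}r_j)\le y_a$ for all $a<k$. If one of the displayed minima equals 1, then some $y_a\ge1$, so $y_k\ge1$. Otherwise $y_k>1$ by (3). Thus $e(r)\ge\beta'$, and Theorem 1b) applies.

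*Case 3.* Here $e(r)=t\sum_jr_j-\Gamma$, where

$$1+\Gamma=\max\Big[1,\ \max_{a<k}\Big\{r_a+t\sum_{j>a}\min(r_a,r_j)\Big\}\Big].$$

Let $r_{(m)}$ be the $m$-th largest coordinate. For $m\ge2$, take $a$ to be the earliest stage among the $m$ largest. This gives $\{1+(m-1)t\}r_{(m)}\le1+\Gamma$, an inequality that also holds for $m=1$. Summing over $m$ gives

$$e(r)\le(1+\Gamma)\beta^*-\Gamma .$$

If $\beta^*\le\beta<1$, the right side is at most $\beta$.

Conversely, take $r_j=(1-\delta)/\{1+(k-j)t\}$. Then $\tau_a\le P_k$ for all $a<k$, and Theorem 1c) gives $B_N=O(N^{-(1-\delta)\beta^*})$. Take $\delta$ small.

*Case 4.* Theorem 2a) gives necessity for every $\phi$. For sufficiency, use Theorem 1d) with $h_j=5^{k-j}N^{-(1-\delta)/d}$ and $\delta$ small. ■

**Proof of Theorem 4.** Work on the event $\mathcal G$ of Lemma 1. All $o(1)$ terms in this proof have nonrandom bounds, uniform in $i$. Define signed measures by $\mu_j(f)=\int wL_k\cdots L_{j+1}f$. Then $\mu_k=w\,dx$ and $\mu_{j-1}=\mu_j-\mu_jS_j$.

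For a measure $\nu$, the measure $\nu S_j$ puts mass $N^{-1}\int K_j(z-X_i)\hat g_j(z)^{-1}\nu(dz)$ at $X_i$. The point $z=X_i$ is omitted in the leave-one-out version. By Lemma 1a) and uniform continuity, this mass is $(\alpha(X_i)+o(1))/N$ in two cases: when $\nu=w\,dx$, and when $\nu$ itself has masses $(\alpha(X_l)+o(1))/N$ at observations near the support of $w$.

By induction, each $\mu_j$ with $j<k$ equals $w\,dx$ minus a measure of the second kind. Hence $\hat\theta=N^{-1}\sum_i\alpha_{Ni}Y_i$, where $\alpha_{Ni}=\alpha(X_i)+o(1)$ depends only on the regressors. Conditioning on the regressors gives

$$\hat\theta-\theta=\frac1N\sum_i\alpha(X_i)(Y_i-M(X_i))-Z+o_p(N^{-1/2}),\qquad Z=\int wR_k .$$

It remains to show that $\operatorname{Var}Z=o(1/N)$. Let a superscript $(i)$ denote deletion of observation $i$. Then

$$Z-Z^{(i)}=-\sum_j\mu_j\big((S_j-S_j^{(i)})R_{j-1}^{(i)}\big),$$

$$|(S_j-S_j^{(i)})f(z)|\le\frac{K_j(z-X_i)}{N\hat g_j(z)}\,|f(X_i)-S_j^{(i)}f(z)| .$$

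For $f=R_{j-1}^{(i)}$, the last factor is $O(N^{-\delta/2})$ wherever the kernel is nonzero. For $j=1$ this is because $M$ is locally Lipschitz. For $j>1$ it is because $R_1^{(i)}$ has that order.

Also $\int K_j(z-X_i)|\mu_j|(dz)=O(1)$. Thus $Z-Z^{(i)}=o(1/N)$ on $\mathcal G$, and it is bounded off $\mathcal G$. The Efron–Stein inequality [1], in the form $\operatorname{Var}Z\le\sum_iE(Z-Z^{(i)})^2$, gives $\operatorname{Var}Z=o(1/N)$.

The central limit theorem now gives the first assertion. The second follows from Theorem 3 with $\beta=1/2$. ■

### 6.2 Intermediate Lemmas and Proofs

Fix a compact set of evaluation points, and a closed ball $\mathcal X'\subset\mathcal X$ that contains it in its interior. Part c) of the first lemma uses the expansion of denominators in Lemma 3 of [10].

**Lemma 1. Localization and Denominators.**

a) There is an event $\mathcal G$, with $\Pr(\mathcal G^c)\le\exp(-N^c)$ for large $N$, on which $|\hat g_j/g-1|\le N^{-\delta/3}$ on $\mathcal X'$ for all $j$. This holds for the original and truncated kernels, and after deleting up to two observations.

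b) Truncation changes $B_N$ negligibly. On $\mathcal G$ it changes $\hat M_k$ by a negligible multiple of $\max_i|Y_i|$.

c) Let $q(u)=\sum_{p=0}^D(1-u)^p$. Define $\tilde R_k$ by replacing $1/\hat g_j$ in (1) with $q(\hat g_j/g)/g$. Given $Q$, we have $E\tilde R_k-ER_k=O(N^{-Q})$ for all sufficiently large $D$.

These statements hold uniformly over sample sizes $n\in[N/4,N]$ with the same windows.

**Proof.** On $\mathcal X'$, $E\hat g_j=g+O(N^{-2\delta})$. Each summand of $\hat g_j$ is $O(N^{-\delta})$, and so is the variance of $\hat g_j$. Its Lipschitz constant is polynomial in $N$. Bernstein's inequality on a grid of polynomial size gives a).

On $\mathcal G$, the original and truncated weights at a point of $\mathcal X'$ differ negligibly in total variation. Telescope the difference of the two products $L_k\cdots L_1$, placing truncated factors on the left. Those factors reach only points of $\mathcal X'$, and all factors are bounded. Apply this to $M$, and to the function equal to $Y_i$ at each $X_i$ and zero elsewhere. This gives b).

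For c), $q(u)-1/u=-(1-u)^{D+1}/u$, which controls the difference on $\mathcal G$. Off $\mathcal G$, $R_k$ is bounded and $\tilde R_k$ is polynomially bounded in $N$. ■

To expand $\tilde R_k$, select a power $p_j\le D$ of $\hat g_j$ at each stage. Stage $j$ then has summation indices, or *slots*, $(j,0),\dots,(j,p_j)$. Slot $(j,0)$ comes from the numerator of (1).

For a partition $\mathcal P$ of the slots, let $\ell$ be the number of slots minus the number of blocks. Let $A\subset\{1,\dots,k-1\}$ be the set of stages that share a block with a later stage. Attach a variable $y_B$ to each block, and write $y_{jl}=y_B$ when $(j,l)\in B$. For $\epsilon\in\{0,1\}^k$, set $z_k=x$. Set $z_{j-1}=z_j$ if $\epsilon_j=0$, and $z_{j-1}=y_{j0}$ if $\epsilon_j=1$.

**Lemma 2. Characterization.** $E\tilde R_k(x)$ is a fixed finite linear combination of the terms $N(N-1)\cdots(N-|\mathcal P|+1)N^{-|\mathcal P|-\ell}I_{\mathcal P}$, where

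$$I_{\mathcal P}=\sum_\epsilon(-1)^{|\epsilon|}\int M(z_0)\prod_{j,l}\frac{K_j(y_{jl}-z_j)}{g(z_j)}\prod_{B\in\mathcal P}g(y_B)\,dy_B.\tag{4}$$

In the leave-one-out version, the sum omits those $\epsilon$ for which some $y_{jl}$ and $z_j$ are the same variable.

**Proof.** Multiply out the recursion, with $\epsilon_j$ selecting one of the two terms of the difference at stage $j$. Group the indices according to which of them coincide, and take expectations. ■

The next two lemmas use an elementary fact. Suppose $J$ is $C^{2m}$ on a centered box, is even in each of $s_1,\dots,s_m$, and vanishes when any one of them is zero. Taylor's formula, applied in each variable in turn, gives

$$|J(s)|\le s_1^2\cdots s_m^2\sup|\partial_1^2\cdots\partial_m^2J|.\tag{$*$}$$

We apply this with ratios of windows as the variables, in the manner of Hepp's sectors [6].

**Lemma 3. Nonincreasing Windows.** Let $a(j)$ be the largest element of $A\cup\{0\}$ below $j$, and put $h_0=1$. In the leave-in version with $h_1\ge\dots\ge h_k$,

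$$N^{-\ell}|I_{\mathcal P}|\le C\prod_{a\in A}\frac1{Nh_a^d}\prod_{j=1}^k\Big(\frac{h_j}{h_{a(j)}}\Big)^2.\tag{5}$$

If $A=\emptyset$, this holds in both versions and for any windows.

**Proof.** List the slots from stage $k$ down to stage 1, and by increasing $l$ within a stage. Call a slot *new* if it is the first of its block, and *repeated* otherwise. For each $\epsilon$, make the triangular substitution $y_{jl}=z_j+h_jv_{jl}$ at the new slots. With $\ell_j$ repeated slots at stage $j$,

$$N^{-\ell}I_{\mathcal P}=J\prod_j(Nh_j^d)^{-\ell_j},\qquad J=\int\sum_\epsilon(-1)^{|\epsilon|}\Phi_\epsilon\prod_{\rm new}K(v_{jl})\,dv_{jl}.$$

Here $\Phi_\epsilon$ is the product of $M(z_0)$, the factors $g$ and $1/g$, and $K((y_{jl}-z_j)/h_j)$ over the repeated slots. Since $\ell_a\ge1$ for $a\in A$, it suffices to prove $|J|\le C\prod_js_j^2$, where $s_j=h_j/h_{a(j)}$. We check the three conditions for $(*)$.

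*Smoothness.* We have $h_j=s_j\prod_{a\in A,\,a<j}s_a$. At a repeated slot with $j\notin A$, the kernel argument is one of the $v_{jl'}$. At one with $j\in A$, it is a signed sum of terms $(h_i/h_j)v_{il'}$ with $i\ge j$, and these ratios are monomials in $s$. Thus all arguments are polynomial in $s$ and affine in $v$.

Regard $J$ as a function on the centered box with a corner at the actual $s$. Its derivatives through order $2k$ are uniformly bounded, because those of $\Phi_\epsilon$ are $O((1+|v|)^{2k})$.

*Evenness.* Changing the sign of $s_j$ changes the signs of some of the $h_i$. Changing the signs of the corresponding $v_{il}$ restores every point, and restores every kernel argument up to sign. Since $K$ is even, $J$ is unchanged.

*Vanishing.* The choice $\epsilon_j$ enters $\Phi_\epsilon$ only through $y_{j0}-z_j$, and through $(y_{j0}-z_j)/h_a$ for $a\in A$ with $a<j$. If $(j,0)$ is new, then $y_{j0}-z_j=h_jv_{j0}$. Otherwise $j\in A$, and $y_{j0}-z_j$ is a signed sum of terms $h_iv_{il}$ with $i>j$. In both cases all these quantities contain the factor $s_j$. At $s_j=0$, the terms with $\epsilon_j=0$ and $\epsilon_j=1$ therefore cancel.

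This proves (5). If $A=\emptyset$, no $\epsilon$ is omitted and $s_j=h_j$, so the ordering of the windows is not used. ■

**Lemma 4. Leaving One Out.** In the leave-one-out version, let $A\ne\emptyset$ and $a=\min A$. For any windows, $N^{-\ell}|I_{\mathcal P}|\le C\tau_a$.

**Proof.** Whether $\epsilon$ is omitted depends only on $\epsilon_{a+1},\dots,\epsilon_k$. Fix a permitted choice of these.

A stage $j<a$ shares no block with any other stage. Integrate its variables and sum over $\epsilon_j$. Apart from the factor $(Nh_j^d)^{-\ell_j}\le1$ and a multiplier bounded in $C^{2k}$, this applies an operator

$$f\mapsto\int K(v)^{i}g(\cdot+h_jv)[f(\cdot)-f(\cdot+h_jv)]\,dv,\qquad i\ge1.$$

By symmetry of $K$ and Taylor's formula, this operator maps $C^{m+2}$ to $C^m$ locally with norm $O(h_j^2)$, for $m+2\le2k$. The stages below $a$ thus turn $M$ into a function $f$ whose $C^{2(k-a+1)}$ norm is $O(P_{a-1})$. Summing over $\epsilon_a$ gives the factor $f(z_a)-f(y_{a0})$.

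Form a graph whose vertices are $x$ and the remaining blocks. Each slot $(j,l)$ with $j\ge a$ is an edge from $z_j$ to $y_{jl}$, carrying the window $h_j$. The graph is connected and, since own observations are left out, has no self-loops.

Order the stages $a,\dots,k$ so that their windows are $h_{(1)}\ge h_{(2)}\ge\cdots$. Build a spanning tree by scanning the edges from the last stage in this order to the first, keeping each edge that closes no cycle. Write the displacement along a tree edge $e$ as $h_ev_e$. The displacement along any edge is then a signed sum of tree displacements from stages scanned no later than its own. Each non-tree edge contributes a factor $(Nh_e^d)^{-1}$. Call the remaining integral $J$.

Let $s_i=h_{(i)}/h_{(i-1)}$, with $h_{(0)}=1$, and suppose stage $a$ has rank $m$. As in Lemma 3, $J$ is even in each $s_i$, and its derivatives through order $2(k-a+1)$ are $O(P_{a-1})$. If $s_i=0$ for some $i\le m$, then $y_{a0}=z_a$ and $J=0$. By $(*)$, $|J|\le CP_{a-1}h_a^2=CP_a$.

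It remains to find a non-tree edge with window at least $H_a$. Since $a\in A$, some stage-$a$ edge joins $z_a$ to a different vertex that belongs to a later stage. The edges of later stages already connect these two vertices. So some cycle contains both a stage-$a$ edge and a later edge, and hence an edge with window at least $H_a$.

If every non-tree edge had window below $H_a$, so would every edge of every fundamental cycle. Every cycle is a sum, modulo 2, of fundamental cycles, so this is impossible. ■

For the lower bounds we isolate the first two terms of the bias. Let $\iota=0$ in the leave-in version and $\iota=1$ in the leave-one-out version. For a measure $\nu$ and a number $\eta$, start from $R_0^\circ=R_0=M$ and set

$$\begin{aligned}R_j^\circ(z)&=\frac{\int K_j(z-y)[R_{j-1}^\circ(z)-R_{j-1}^\circ(y)]\,\nu(dy)}{(K_j*\nu)(z)-\eta K_j(0)},\\[1mm] R_j(x)&=\frac{\int K_j(x-y)[R_{j-1}(x)-R_{j-1}^\circ(y)]\,\nu(dy)}{(K_j*\nu)(x)}.\end{aligned}\tag{6}$$

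Write the result as $R_k(\nu,\eta)$. If $\nu$ is the empirical measure of $n$ observations and $\eta=\iota/n$, the first line is recursion (1) at the observations. The second line is (1) at all other points. With $F$ the law of $X$ and $\Delta_y$ the unit mass at $y$, define

$$\Theta_0=R_k(F,0),\qquad\Theta_1=\frac12\int\partial_s^2R_k(F+s\Delta_y,0)\Big|_{s=0}F(dy)+\iota\,\partial_\eta R_k(F,0).$$

The next lemma shows that higher-order terms cannot cancel these two in every model.

**Lemma 5. Separation of Orders.** Let $g^\dagger$ be a smooth density that vanishes on $\mathcal X$. Let $B_N^p$ be the bias under the density $pg+(1-p)g^\dagger$. For each $Q$ there is a finite set of values $p\in[1/2,1]$, not depending on $N$, such that

$$\Big|\int\Theta_0\,d\mu\Big|+\frac1N\Big|\int\Theta_1\,d\mu\Big|\le C\max_p\Big|\int B_N^p\,d\mu\Big|+O(N^{-Q}).$$

**Proof.** Hold the windows fixed and draw $n$ observations from $g$. By Lemma 2, $E\tilde R_k$ is a polynomial in $1/n$ of fixed degree. Its coefficients are polynomially bounded in $N$.

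Making the replacement of Lemma 1c) in (6) exhibits $\tilde R_k$ as a polynomial in $(\nu,\eta)$. Expand it around $(F,0)$ and let $n\to\infty$. This identifies the first two coefficients as $\tilde R_k(F,0)$ and

$$\frac12\int\partial_s^2\tilde R_k(F+s(\Delta_y-F),0)\Big|_{s=0}F(dy)+\iota\,\partial_\eta\tilde R_k(F,0).\tag{7}$$

At $u=(K_j*g)/g$, the function $q(u)-1/u$ and its first two derivatives are $O(N^{-2\delta(D-1)})$. Each differentiation in $s$ or $\eta$ costs at most a factor $O(N)$. For large $D$ we may therefore remove the tildes, with error $O(N^{-Q})$.

Now $R_k(\nu,0)$ is unchanged when $\nu$ is multiplied by a constant. So $F+s(\Delta_y-F)$ may be replaced by $F+\frac s{1-s}\Delta_y$, and the first derivative in the direction $\Delta_y$ integrates to zero against $F$. Hence (7) equals $\Theta_1+O(N^{-Q})$.

Let $f_i(n)=1/\{(n+1)\cdots(n+i)\}$, with $f_0=1$. For $1\le i\le m$, $n^{-i}$ equals $f_i(n)$ plus a fixed combination of $f_{i+1}(n),\dots,f_m(n)$, up to $O(n^{-m-1})$. Taking $m$ large and using Lemma 1, we obtain, uniformly for $N/4\le n\le N$,

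$$ER_k=\sum_{i=0}^m\Theta_if_i(n)+O(N^{-Q}).$$

Here $\Theta_2,\dots,\Theta_m$ are polynomially bounded in $N$ and do not depend on $n$.

Under the mixture, only the draws from $g$ affect $R_k$. Their number $n$ is binomial $(N,p)$, and $\Pr(n<N/4)$ is exponentially small. Direct summation gives

$$Ef_i(n)=p^{-i}f_i(N)\Pr\{\mathrm{Bin}(N+i,p)\ge i\}.$$

Therefore $-B_N^p=\sum_{i\le m}\Theta_if_i(N)p^{-i}+O(N^{-Q})$. Lagrange interpolation in $1/p$ at $m+1$ fixed points bounds each coefficient, which proves the lemma. ■

It remains to compute $\Theta_0$ and $\Theta_1$. Write $e_\omega(x)=e^{\omega x_1}$ and $u_j(\zeta)=\int K_j(v)e^{i\zeta\cdot v}dv$. A prime denotes $\partial/\partial\zeta_1$. For $a<k$, put

$$\sigma_a=\frac{N\tau_a}{P_{a-1}},\qquad\Pi=\prod_{a<j<k}(1-u_j),\qquad W=\Pi(1-u_k^2)-\iota,$$

$$U_a=\frac{\int\{h_a^2Wu_a+\Pi u_ku_k'u_a'\}\,d\zeta}{(2\pi)^d\sigma_a},\qquad V_a=\frac{\int\{h_a^2Wu_a+(1-u_k^2)\Pi'u_a'\}\,d\zeta}{(2\pi)^d\sigma_a}.$$

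Truncation changes $U_a$ and $V_a$ negligibly, so we may evaluate them with the original kernel.

**Lemma 6. Exponential Models.** Suppose $g=ce_\gamma$ and $M=e_\omega$ on $\mathcal X$, and let $\Lambda=-\omega(\omega+2\gamma)/2$. Then $U_a$ and $V_a$ are bounded, $\Theta_0=e_\omega P_k(\Lambda^k+o(1))$, and

$$\frac{\Theta_1}N=-\frac{e_{\omega-\gamma}}c\Big\{\sum_{a<k}\tau_a\Lambda^{a-1}\Big(\omega\gamma U_a+\frac{\omega^2}2V_a\Big)+o\Big(P_k+\sum_{a<k}\tau_a\Big)\Big\}.\tag{8}$$

**Proof.** *Step 1: the population recursion.* Let $m_j(\gamma)=\int K_je_\gamma=1+\gamma^2h_j^2/2+O(h_j^4)$ and $\tilde K_j=K_j/m_j(\gamma)$. The population smoother is $\bar S_jf=e_{-\gamma}\,\tilde K_j*(e_\gamma f)$. With $\bar L_j=I-\bar S_j$,

$$\bar L_je_\omega=\lambda_je_\omega,\qquad\bar S_je_{\omega-\gamma}=\vartheta_je_{\omega-\gamma},$$

where $\lambda_j=\Lambda h_j^2+O(h_j^4)$ and $\vartheta_j=m_j(\omega)/m_j(\gamma)=1+O(h_j^2)$. This gives $\Theta_0$.

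*Step 2: a formula for $\Theta_1$.* Under $F+s\Delta_y$, the operator $\bar L_j$ becomes $\bar L_j-sD_j+s^2\xi_jD_j+O(s^3)$, where

$$\xi_j(z)=\frac{\tilde K_j(z-y)}{ce_\gamma(z)},\qquad D_jf(z)=\xi_j(z)[f(y)-\bar S_jf(z)].$$

By symmetry of $K$, $\int\xi_aD_ae_\omega\,F(dy)$ is a constant of order $O(h_a^{2-d})$ times $e_{\omega-\gamma}$. The terms with both powers of $s$ at a single stage therefore contribute $O(P_kh_a^{-d})=o(NP_k)$.

Now take one power of $s$ at each of two stages $a<b$. Put

$$\psi_a=\tilde K_a\{1-(1-\lambda_a)e_\omega\},\qquad\psi=\prod_{a<j<b}(I-\tilde K_j*)\,\psi_a.$$

Then $\bar L_{b-1}\cdots\bar L_{a+1}D_ae_\omega(z)=e_\omega(y)\psi(z-y)/(ce_\gamma(z))$. Apply $D_b$ and integrate against $F(dy)$, writing $y=z+v$. The result is $e_{\omega-\gamma}(z)/c$ times

$$\vartheta_b\psi(0)-\int\tilde K_b(v)e_{\omega+\gamma}(v)(\tilde K_b*\psi)(-v)\,dv.\tag{9}$$

Next, $R_k(F,\eta)=M-\sum_b\bar S_bR^\circ_{b-1}$. Differentiating (6) in $\eta$, and using $\psi_a(0)=\lambda_a\tilde K_a(0)$, gives

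$$\partial_\eta R_k(F,0)=\frac{e_{\omega-\gamma}}c\sum_a\psi_a(0)\prod_{j<a}\lambda_j\,\Big\{\prod_{j>a}(1-\vartheta_j)-1\Big\}.$$

The expression in braces equals $-\sum_{b>a}\vartheta_b\prod_{j>b}(1-\vartheta_j)$. Let $T_{ab}$ be (9) minus $\iota\vartheta_b\psi_a(0)$. We have shown that

$$\Theta_1=\frac{e_{\omega-\gamma}}c\Big\{\sum_{a<b}T_{ab}\prod_{j<a}\lambda_j\prod_{j>b}(1-\vartheta_j)+o(NP_k)\Big\}.\tag{10}$$

*Step 3: estimates.* Let $E_1+iE_2$ and $G_1+iG_2$ be the Fourier transforms of $\psi_a$ and $\tilde K_be_{\omega+\gamma}$. Let $\tilde u_j=u_j/m_j(\gamma)$ and $\tilde\Pi=\prod_{a<j<b}(1-\tilde u_j)$. Fourier inversion gives

$$(2\pi)^dT_{ab}=\int\Big\{\big[\tilde\Pi(\vartheta_b-\tilde u_bG_1)-\iota\vartheta_b\big]E_1+\tilde\Pi\tilde u_bG_2E_2\Big\}\,d\zeta.\tag{11}$$

Let $\rho$ stand for any function bounded by $C_m(1+h_a|\zeta|)^{-m}$ for every $m$. Expanding the even and odd parts of the exponentials gives

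$$E_1=\Lambda h_a^2u_a+\tfrac12\omega^2u_a''+h_a^4\rho,\qquad E_2=\omega u_a'+h_a^4|\zeta|\rho,$$

$$G_1=u_b+O(h_b^2),\qquad G_2=-(\omega+\gamma)u_b'+O\big(h_b^2\min(h_b^2|\zeta|,|\zeta|^{-1})\big).$$

Moreover $u_a''=h_a^2\rho$, $u_a'=h_a^2|\zeta|\rho$, and $u_b'=O(\min(h_b^2|\zeta|,|\zeta|^{-1}))$. Put $\kappa_j=\min(1,h_j^2/h_a^2)$ and $\bar h=\max_jh_j$. It follows that $E_1=h_a^2\rho$ and $G_2E_2=h_a^2\kappa_b\rho$. Replacing either by its leading term causes an error with the same bound multiplied by $\bar h^2$.

In the leave-in version,

$$1-\tilde u_j=1-u_j+O(h_j^2),\qquad\vartheta_b-\tilde u_bG_1=1-u_b^2+O(h_b^2).$$

Here $|1-u_j|\le C\kappa_j(1+h_a|\zeta|)^2$ and $h_j^2\le\bar h^2\kappa_j$. Hence $T_{ab}=O(h_a^{2-d}\prod_{a<j\le b}\kappa_j)$.

In the leave-one-out version, the square bracket in (11) is $O(\sum_{a<j\le b}|u_j|)$. It differs from $(1-u_b^2)\prod_{a<j<b}(1-u_j)-1$ by $O(\bar h^2\sum_{a<j\le b}|u_j|)$. The other term of (11) contains the factor $u_b$. Since $\int|u_j\rho|\,d\zeta=O(H_a^{-d})$ for $j>a$, we get $T_{ab}=O(h_a^2H_a^{-d})$.

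In both versions, it follows that $T_{ab}\prod_{j>b}(1-\vartheta_j)=O(\bar h^2\sigma_a)$ for $b<k$, and that

$$(2\pi)^dT_{ak}=\int\Big\{W\big(\Lambda h_a^2u_a+\tfrac12\omega^2u_a''\big)-\omega(\omega+\gamma)\Pi u_ku_k'u_a'\Big\}\,d\zeta+O(\bar h^2\sigma_a).$$

Integrate $Wu_a''$ by parts, using $W'=(1-u_k^2)\Pi'-2\Pi u_ku_k'$. The integral becomes $-(2\pi)^d\sigma_a(\omega\gamma U_a+\omega^2V_a/2)$. It is $O(\sigma_a)$ for every fixed $(\omega,\gamma)$, so $U_a$ and $V_a$ are bounded. Substitution in (10) gives (8). ■
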